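# A Midpoint Proof That Momentum Achieves Gradient Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Romano, Zaffran, and Tibshirani (2026) proved that generalized momentum methods achieve gradient equilibrium for Lipschitz, restorative losses. Their result has three regimes, each with its own growth argument. We derive all three from one identity and one estimate, by comparing each iterate with the *midpoint* of an auxiliary step. The proof needs no induction, uses slightly weaker hypotheses, and gives constants at least as good. We also shorten the proofs of their two companion results, on squared loss and on smoothness, again with no loss in the bounds.

## 1 Introduction

Let $\ell_t:\mathbb R^d\to\mathbb R$ be a sequence of losses, and let $g_t$ be a (sub)gradient of $\ell_t$ at the iterate $\theta_t$. Following Angelopoulos, Jordan, and Tibshirani (2025), the iterates are in *gradient equilibrium* if

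$$
\frac1T\sum_{t=1}^T g_t\to0\quad\text{as }T\to\infty. \tag{GEQ}
$$

For quantile loss this expresses long-run coverage, and for squared loss it expresses vanishing bias.

Romano, Zaffran, and Tibshirani (2026), henceforth RZT, extended the guarantees for (GEQ) from gradient descent to a large class of momentum methods. Their main result consists of three bounds (Propositions 3.6, 3.8, and 3.9). With constant parameters, the average gradient is $O(1/T)$ in one dimension, $O(1/\sqrt T)$ in general, and $O(1/T)$ in general under positive curvature.

The task in each regime is to bound an auxiliary sequence $\xi_{t+1}=\xi_t-\rho_tg_t$. RZT argue from the starting point $\xi_t$ of each step. A step that starts inward can still end farther from the origin, and this overshoot has to be controlled. Their proof uses two inductions, each split into cases, and a term-by-term estimate of an expanded square.

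We argue instead from the midpoint $\mu_t=(\xi_t+\xi_{t+1})/2$, where

$$
\|\xi_{t+1}\|^2-\|\xi_t\|^2=-2\rho_t\,g_t^\top\mu_t .
$$

A step increases the norm exactly when $g_t^\top\mu_t<0$, so overshoot needs no separate treatment. All three regimes follow by bounding this one number.

**Contributions summary.**

- We prove the three bounds together (Theorem 3.3). The entire proof, starting from the assumptions, is Appendix A.1.
- We prove the heavy ball bound for squared loss from two scalar first-order recurrences (Proposition 3.6). This replaces a matrix argument that uses the Cayley–Hamilton theorem and two lemmas on norms of matrix powers.
- We prove the sharp smoothness bound by squaring the momentum update (Proposition 4.1). This also gives a stronger, mean-square bound.

No outside result is used in the proofs.

**Related work.** The closest work is RZT, which contains the only proof we know for this class of methods. We keep their auxiliary sequence, their formula for its distance to the iterates, and summation by parts. Our simplification concerns the growth argument between those steps, which they adapted from Angelopoulos et al. (2025). Other work on gradient equilibrium treats constraints and delays (Ding et al., 2025), Blackwell approachability (Lee et al., 2026), and population gradients (Ge and Tibshirani, 2026).

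The tools are classical. Auxiliary or "virtual" iterates appear in Ghadimi et al. (2015) and Mania et al. (2017). The displayed identity is the energy identity of the implicit midpoint rule (Stuart and Humphries, 1994; Hairer et al., 2006). Gibbs and Candès (2021) bounded conformal iterates by examining an outward step, and Angelopoulos, Barber, and Bates (2024) used summation by parts for varying step sizes. The study of heavy ball through its characteristic roots goes back to Polyak (1964). Factoring a recurrence and bounding the mean-square gain of a filter are textbook techniques for linear systems.

## 2 Generalized momentum methods

Throughout, $\|\cdot\|$ is the Euclidean norm. Starting from any $\theta_1\in\mathbb R^d$, a *generalized momentum method* in the sense of RZT sets

$$
\theta_{t+1}=\theta_t-\sum_{k=1}^t\gamma_{tk}\,g_k. \tag{GMM}
$$

The two main examples have step sizes $\eta_t>0$ and a momentum parameter $\beta\in[0,1)$. In both, the displacement $m_t=\theta_t-\theta_{t+1}$ obeys a recurrence

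$$
m_t=\beta m_{t-1}+(1-\beta)v_t,\qquad m_0=0. \tag{1}
$$

**Heavy ball.** Here $\gamma_{tk}=\eta_k(1-\beta)\beta^{t-k}$, so (1) holds with $v_t=\eta_tg_t$. Gradient descent is the case $\beta=0$.

**Nesterov momentum.** Here $\gamma_{tk}=\eta_k(1-\beta)(\mathbb I\{t=k\}+\beta^{t-k+1})$, so (1) holds with $v_t=(1+\beta)\eta_tg_t-\beta\eta_{t-1}g_{t-1}$, where $\eta_0g_0=0$.

## 3 Convergence to gradient equilibrium

### 3.1 Preliminaries

We make the same two assumptions on the weights as RZT.

**Assumption 3.1.** *We have $\gamma_{tk}\ge0$ for $k<t$, and there is $\delta\ge0$ with $\sum_{k<t}\sum_{u\ge t}\gamma_{uk}\le\delta$ for every $t$.*

In particular, each *total weight* $\rho_k=\sum_{u\ge k}\gamma_{uk}$ is finite.

**Assumption 3.2.** *Every $\rho_t$ is positive.*

The auxiliary sequence applies the total weight of each gradient immediately:

$$
\xi_1=\theta_1,\qquad \xi_{t+1}=\xi_t-\rho_tg_t. \tag{2}
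$$

A loss is *$L$-Lipschitz* if its (sub)gradients all have norm at most $L$. It is *restorative* with radius $h\ge0$ and curvature $\phi\ge0$ if $g^\top\theta\ge\phi$ whenever $\|\theta\|>h$ and $g$ is a (sub)gradient at $\theta$. Weak curvature means $\phi=0$, and positive curvature means $\phi>0$.

### 3.2 Main convergence results

For $T\ge1$, write

$$
M_T=\max_{t\le T+1}\|\xi_t\|,\qquad
V_T=\sum_{t=2}^T|\rho_t^{-1}-\rho_{t-1}^{-1}|,\qquad
R_T=\max\Bigl\{\|\theta_1\|,\ \max_{t\le T}\,\bigl(h_t+\delta L+\rho_tL\bigr)\Bigr\}.
$$

**Theorem 3.3.** *Run (GMM) under Assumptions 3.1 and 3.2. Suppose each $\ell_t$ is $L$-Lipschitz and restorative with radius $h_t$ and curvature $\phi_t\ge0$. The following hold for every $T\ge1$.*

*(i) If $d=1$, then $M_T\le R_T$.*

*(ii) For any $d$,*

$$
M_T^2\le\|\theta_1\|^2+L^2\sum_{t=1}^T\rho_t^2+2L\sum_{t=1}^T\rho_t(h_t+\delta L).
$$

*(iii) For any $d$, if $\phi_t\ge(\rho_t/2+\delta)L^2$ for all $t$, then $M_T\le R_T$.*

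*In each case,*

$$
\Bigl\|\frac1T\sum_{t=1}^Tg_t\Bigr\|
\le\frac{\|\theta_1\|}{\rho_1T}+\Bigl(\frac1{\rho_T}+V_T\Bigr)\frac{M_T}{T}. \tag{3}
$$

*Remark 3.4 (Comparison with RZT).* Parts (i), (ii), and (iii) imply their Propositions 3.6, 3.8, and 3.9, respectively. The bound in (ii) is identical to theirs. In (i) and (iii) they take $h_t$ nondecreasing, and their bound on $M_T$ is

$$
\max\{\|\theta_1\|,h_T+\delta L\}+L\max_{t\le T}\rho_t\ \ge\ R_T .
$$

In (3) they have the factor $\rho_1^{-1}+2V_T$. This is at least $\rho_T^{-1}+V_T$, since $\rho_T^{-1}\le\rho_1^{-1}+V_T$.

### 3.3 Heavy ball

Computing the weights recovers all three parts of Corollary 3.12 in RZT.

**Corollary 3.5.** *For heavy ball with nonincreasing step sizes, Assumptions 3.1 and 3.2 hold with $\rho_t=\eta_t$ and $\delta=\eta_1\beta/(1-\beta)$. Thus Theorem 3.3 applies, and the factor $\rho_T^{-1}+V_T$ in (3) equals $2/\eta_T-1/\eta_1$. The same holds for Nesterov momentum with $\delta=\eta_1\beta^2/(1-\beta)$.*

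Squared loss is not Lipschitz, so it needs its own statement.

**Proposition 3.6.** *Let $d=1$ and $\ell_t(\theta)=\frac12(y_t-\theta)^2$ with $|y_t|\le b$. Run heavy ball with constant step size $0<\eta<2(1+\beta)/(1-\beta)$. Put $\kappa=\eta(1-\beta)$, and let $r$ be the largest modulus of a root of*

$$
p(z)=z^2-(1+\beta-\kappa)z+\beta .
$$

*Then $r<1$, and for all $t,T\ge1$,*

$$
|\theta_t|\le\Theta:=\max\Bigl\{|\theta_1|,\ \frac{r+\beta}{1-r}|\theta_1|+\frac{\kappa b}{(1-r)^2}\Bigr\},
\qquad
\Bigl|\frac1T\sum_{t=1}^Tg_t\Bigr|\le\frac{|\theta_1|}{\eta T}+\frac{(1+\beta)\,\Theta}{\eta(1-\beta)T}.
$$

*Remark 3.7 (Comparison with RZT).* Their Proposition 3.14 is this statement with $\Theta$ replaced by

$$
\frac{\alpha+\beta}{1-r}|\theta_1|+b(1-\beta)\sqrt{1+\eta^2}\Bigl(1+\frac{\alpha+\beta}{(1-r)^2}\Bigr),
\qquad
\alpha=\left\|\begin{bmatrix}\beta&1-\beta\\-\eta\beta&1-\kappa\end{bmatrix}\right\|_2 .
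$$

This matrix has characteristic polynomial $p$, so its spectral radius is our $r$. A spectral norm dominates every eigenvalue and every entry, so $\alpha\ge r$ and $\alpha+\beta\ge1$. Since also $\kappa\le(1-\beta)\sqrt{1+\eta^2}$, their constant is at least $\Theta$.

## 4 Smoothness

RZT measure the roughness of a path by the average norm of its second differences $D_t=\theta_{t+1}-2\theta_t+\theta_{t-1}$. The average *squared* norm is easier to bound, and the result implies theirs.

**Proposition 4.1.** *Suppose (1) holds and $T\ge3$. Put*

$$
q=\frac{1-\beta}{1+\beta},\qquad B=\max_{t\le T-1}\|v_t\|,\qquad
E=\frac{\|\theta_2-\theta_1\|^2-\|\theta_T-\theta_{T-1}\|^2}{T-2}.
$$

*Then*

$$
\frac1{T-2}\sum_{t=2}^{T-1}\|D_t\|^2\le4q^2B^2+2qE. \tag{4}
$$

*If $B=0$, these $D_t$ all vanish. Otherwise,*

$$
\frac1{T-2}\sum_{t=2}^{T-1}\|D_t\|\le2qB+\frac{E}{2B}\le\Bigl(2q+\frac{(1-\beta)^2}{2(T-2)}\Bigr)B, \tag{5}
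$$

*and the first inequality in (5) can be an equality.*

Inequality (5) is Proposition B.1 of RZT. With $v_t=\eta_tg_t$, it is their heavy ball bound (Corollary 4.1).

## 5 Discussion

The proof of Theorem 3.3 uses a single fact about the algorithm: $\theta_t$ lies within $c_t=(\delta+\rho_t/2)L$ of the midpoint $\mu_t$. This distance accounts for the constants. The curvature threshold in (iii) is $Lc_t$, and the growth per step in (ii) is $2\rho_tL(h_t+c_t)$.

For the same reason, the theorem also holds for signed weights, provided $\rho_t>0$ and the tail sums converge with $\sum_{k<t}\bigl|\sum_{u\ge t}\gamma_{uk}\bigr|\le\delta$. The distance estimate does require bounded gradients. Our argument therefore does not settle the question, raised by RZT, of general non-Lipschitz losses.

## A Proofs for Section 3

### A.1 Proof of Theorem 3.3

Let $\mu_t=(\xi_t+\xi_{t+1})/2$ and $c_t=(\delta+\rho_t/2)L$. A difference of squares gives

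$$
\|\xi_{t+1}\|^2-\|\xi_t\|^2=-2\rho_t\,g_t^\top\mu_t. \tag{6}
$$

Comparing the coefficients of each $g_k$ in (GMM) and (2) gives

$$
\|\theta_t-\mu_t\|=\Bigl\|\sum_{k<t}\sum_{u\ge t}\gamma_{uk}\,g_k+\frac{\rho_t}2g_t\Bigr\|\le c_t. \tag{7}
$$

*Part (ii).* We have $g_t^\top\theta_t\ge-Lh_t$, by Cauchy–Schwarz inside the radius $h_t$ and by restorativity outside it. By (7), the right side of (6) is therefore at most $2\rho_tL(h_t+c_t)$. Summing these nonnegative bounds gives (ii).

*Parts (i) and (iii).* If $\|\mu_t\|>h_t+c_t$, then (7) gives $\|\theta_t\|>h_t$, so $g_t^\top\theta_t\ge\phi_t\ge0$. It follows that $g_t^\top\mu_t\ge0$. In (i) this is because $\mu_t$ and $\theta_t$ have the same sign, by (7). In (iii) it is because $g_t^\top\mu_t\ge\phi_t-Lc_t\ge0$.

By (6), a step that increases the norm must then have $\|\mu_t\|\le h_t+c_t$, so it ends at

$$
\|\xi_{t+1}\|\le\|\mu_t\|+\rho_tL/2\le h_t+\delta L+\rho_tL .
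$$

The maximum $M_T$ is first attained either at $\xi_1=\theta_1$ or at the end of such a step. Hence $M_T\le R_T$.

*The average gradient.* Summing $g_t=(\xi_t-\xi_{t+1})/\rho_t$ gives

$$
\sum_{t=1}^Tg_t=\frac{\theta_1}{\rho_1}-\frac{\xi_{T+1}}{\rho_T}+\sum_{t=2}^T(\rho_t^{-1}-\rho_{t-1}^{-1})\,\xi_t,
$$

and (3) follows by the triangle inequality. ∎

### A.2 Proof of Corollary 3.5

For heavy ball, $\sum_{u\ge t}\gamma_{uk}=\eta_k\beta^{t-k}$ for $k\le t$. Taking $k=t$ gives $\rho_t=\eta_t$, and the sum over $k<t$ is at most $\eta_1\beta/(1-\beta)$. For Nesterov momentum, the tail sum is again $\eta_t$ when $k=t$, and it carries one more factor of $\beta$ when $k<t$. In both cases, $V_T$ telescopes to $1/\eta_T-1/\eta_1$. ∎

### A.3 Proof of Proposition 3.6

Let $\lambda_1,\lambda_2$ be the roots of $p$, so $\lambda_1\lambda_2=\beta<1$. Nonreal roots have modulus $\sqrt\beta<1$. Real roots lie strictly on the same side of $1$, and strictly on the same side of $-1$, because $p(1)=\kappa>0$ and $p(-1)=2(1+\beta)-\kappa>0$. As their product is below $1$, both lie in $(-1,1)$. Thus $r<1$.

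Set $\theta_0=\theta_1$. The update $\theta_{t+1}-(1+\beta-\kappa)\theta_t+\beta\theta_{t-1}=\kappa y_t$ factors as

$$
w_t=\lambda_2w_{t-1}+\kappa y_t,\qquad\text{where } w_t=\theta_{t+1}-\lambda_1\theta_t .
$$

Since $\lambda_2w_0=(\lambda_2-\beta)\theta_1$, for $t\ge1$ we get

$$
|w_t|=\Bigl|\lambda_2^{t-1}(\lambda_2-\beta)\theta_1+\kappa\sum_{k=1}^t\lambda_2^{t-k}y_k\Bigr|\le W:=(r+\beta)|\theta_1|+\frac{\kappa b}{1-r}.
$$

Now $|\theta_{t+1}|\le r|\theta_t|+W$, so a step that increases $|\theta_t|$ ends at $|\theta_{t+1}|\le W/(1-r)$. Hence $|\theta_t|\le\max\{|\theta_1|,W/(1-r)\}=\Theta$.

Finally, as in RZT, summing the updates gives

$$
\kappa\sum_{t=1}^Tg_t=(1-\beta)\theta_1+\beta\theta_T-\theta_{T+1},
$$

which yields the bound on the average gradient. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 4.1

Multiplying (1) by $2/(1+\beta)$ and rearranging gives

$$
(m_t-m_{t-1})+q\,(m_t+m_{t-1})=2q\,v_t .
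$$

Take squared norms and drop the term $q^2\|m_t+m_{t-1}\|^2$. Since $D_t=m_{t-1}-m_t$, this gives, for $2\le t\le T-1$,

$$
\|D_t\|^2+2q\bigl(\|m_t\|^2-\|m_{t-1}\|^2\bigr)\le4q^2B^2 .
$$

Averaging over $t$ proves (4).

If $B=0$, then $m_1=\dots=m_{T-1}=0$, so the $D_t$ vanish. Otherwise, average the inequality $\|D_t\|\le qB+\|D_t\|^2/(4qB)$ and apply (4). This is the first inequality in (5). The second follows from $\|\theta_2-\theta_1\|=(1-\beta)\|v_1\|\le(1-\beta)B$.

For equality we use the example of RZT. Given a unit vector $e$, take $v_1=-e/(1+\beta)$ and $v_t=(-1)^te$ for $t\ge2$. Heavy ball has these inputs under the losses $\ell_t(\theta)=v_t^\top\theta/\eta_t$. Then $m_t=(-1)^tqe$ solves (1) for $t\ge1$, so $B=1$, $E=0$, and $\|D_t\|=2q$ for every $t\ge2$. ∎
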